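# A Characterization of the Blackwell Partial Information Decomposition without the Existence Axiom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolchinsky defined redundancy and union information by optimizing mutual information over the Blackwell order. His axiomatic derivation takes that order as given, and it assumes that redundant information is carried by a random variable. Here we derive the same measures without either assumption, for all systems of finite-valued random variables.

In the first part of the paper, we split mutual information into the values of several decision problems, and add up the value of the worst source in each problem. We apply this construction to $N$ independent copies of a system, with one source for each way of selecting an original source in every copy. We prove that the infimum over splittings, per copy, converges to Blackwell redundancy. The dual construction converges to Blackwell union information.

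In the second part, we consider measures that are defined for any number of sources. We show that Blackwell redundancy is the only one that satisfies the Williams–Beer axioms, depends only on the source–target marginals, is additive over independent systems, and never exceeds the sum of minima given by a splitting. None of the last three conditions can be dropped. Dual axioms characterize Blackwell union information.

## 1. Introduction

Suppose that several "sources" $X_1,\dots,X_n$ carry information about a "target" $Y$. The *partial information decomposition* (PID) of Williams and Beer [2] asks how much of that information is found in every source (*redundancy*), and how much is found in at least one (*union information*). Unique information and synergy are then obtained by subtraction. Shannon's theory does not supply these quantities, and the axioms of Williams and Beer leave them undetermined. A recent review counts at least nineteen competing approaches [6].

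Kolchinsky [1] proposed a solution for any number of sources. Redundancy is the most information about $Y$ in a variable $Q$ that lies below every source in the Blackwell order. Union information is the least information in a variable that lies above every source. He also showed that five axioms determine each measure.

Two features of that derivation leave its central question open. First, the order is an input, and other orders lead to other measures [8]. Second, the *Existence* axiom requires that redundancy equal $I(Q;Y)$ for some $Q$ below all the sources, which already contains much of the conclusion. It is also a strong demand, since even the mutual information between two variables usually cannot be extracted as a common variable [23].

In this paper, we derive both the order and the variable $Q$ from axioms that mention neither.

In part I (Section 4), we use the fact that mutual information is the value of a decision problem, and that this problem can be split into simpler ones in many ways. Each splitting gives an estimate of redundancy: add up, over the pieces, the value of the worst source. The original measure of Williams and Beer is one such estimate. For a single copy of a system, even the smallest estimate can be far above Blackwell redundancy. Theorem 1 shows that the gap per copy closes for many independent copies, once we include all sources obtained by selecting one $X_i$ in each copy.

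In part II (Section 5), we turn this limit into a uniqueness theorem. We assume the Williams–Beer axioms, dependence on pairwise marginals [3], and additivity [5]. We add one new axiom, the *Splitting bound*, which says that redundancy does not exceed any of the estimates above. Imposed on all finite systems with any number of sources, these axioms have Blackwell redundancy as their only solution (Theorem 2). The dual axioms determine Blackwell union information (Theorem 3). In particular, the discontinuity of Blackwell redundancy and its failure to obey inclusion-exclusion follow from the axioms.

Section 6 gives examples, and shows that none of the three axioms beyond those of Williams and Beer can be dropped from Theorem 2. Section 7 discusses open problems. Proofs are in the appendices.

## 2. Notation and Preliminaries

Sources, targets and the variables $Q$ have finitely many outcomes, and $P_Y$ has full support on $\mathcal Y$. We write $[n]=\{1,\dots,n\}$, and $\Delta(\mathcal Y)$ for the simplex of distributions on $\mathcal Y$. Logarithms are natural, except where values are quoted in bits.

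A *system* is a joint distribution of $(X_1,\dots,X_n,Y)$, for any $n\ge1$. A *measure* assigns a real number to every system, and is unchanged when the outcomes of any variable are relabeled.

We write $B\prec_Y C$ if there is a channel $\kappa$ such that $P_{B|Y}(b|y)=\sum_c\kappa(b|c)P_{C|Y}(c|y)$ for all $b,y$. This is the *Blackwell order* [7].

An agent with belief $\pi\in\Delta(\mathcal Y)$ and utility $u(a,y)$ can achieve the expected utility $f(\pi)=\sup_a\sum_y\pi(y)u(a,y)$. This function is convex, and every continuous convex function arises in this way. We therefore call a continuous convex function $f:\Delta(\mathcal Y)\to\mathbb R$ a *task*. The *value* of a source $X$ for this task is

$$V_f(X):=\sum_x P_X(x)\,f(P_{Y|X=x})-f(P_Y).$$

By Jensen's inequality, $V_f\ge0$, and $B\prec_Y C$ implies $V_f(B)\le V_f(C)$. Mutual information is the value for the task of forecasting $Y$ under the logarithmic score:

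$$I(X;Y)=V_\varphi(X),\qquad \varphi(\pi):=D_{\mathrm{KL}}(\pi\Vert P_Y).$$

## 3. Background on the Blackwell PID

The *Williams–Beer axioms* for a redundancy measure $I_\cap$, in the form used in [1], are as follows.

- *Symmetry*: the order of the sources does not matter.
- *Self-redundancy*: $I_\cap(X_1\to Y)=I(X_1;Y)$.
- *Monotonicity*: adding a source cannot increase $I_\cap$.
- *Deterministic equality*: adding a source leaves $I_\cap$ unchanged if some existing source is a function of it.

The dual axioms for union information $I_\cup$ are due to Griffith and Koch [4]. The first two are the same. The third says that adding a source cannot decrease $I_\cup$. The fourth says that adding a function of an existing source leaves $I_\cup$ unchanged.

*Blackwell redundancy* and *Blackwell union information* are

$$I_\cap^\prec:=\sup_{Q:\ Q\prec_Y X_i\ \forall i}I(Q;Y),\qquad I_\cup^\prec:=\inf_{Q:\ X_i\prec_Y Q\ \forall i}I(Q;Y).$$

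We omit the arguments $(X_1;\dots;X_n\to Y)$ when they are clear. We use three results from [1].

First, both optima are attained, and

$$I_\cup^\prec=\min\big\{I(\tilde X_1,\dots,\tilde X_n;Y):\ P_{\tilde X_iY}=P_{X_iY}\ \forall i\big\}.\tag{1}$$

The right side is the "BROJA" union information of [3,4]. For two sources, BROJA redundancy is $I_\cap^{\mathrm{BROJA}}:=I(X_1;Y)+I(X_2;Y)-I_\cup^\prec$.

Second, $I_\cap^\prec=I(X_1;Y)$ if and only if $X_1\prec_Y X_i$ for all $i$.

Third, for the COPY gate $Y=(X_1,X_2)$, $I_\cap^\prec$ equals the Gács–Körner common information $C(X_1\wedge X_2)$. This is the largest entropy of a variable that is both a function of $X_1$ and a function of $X_2$. It vanishes when $P_{X_1X_2}$ has full support.

## 4. Part I: Redundancy and Union Information from Splittings

### 4.1. Introduction

The definition of $I_\cap^\prec$ imitates the description of an intersection as the largest common subset. There is another way to find the size of an intersection, which does not require producing a subset. For any partition $\{U_j\}$ of a finite universe,

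$$\Big|\bigcap_i S_i\Big|\le\sum_j\min_i|S_i\cap U_j|,\qquad \Big|\bigcup_i S_i\Big|\ge\sum_j\max_i|S_i\cap U_j|,$$

and both bounds are exact for the finest partition. A partition expresses set size as a sum of monotone terms, and we can do the same for mutual information.

A *splitting* is a finite family of tasks $f_1,\dots,f_m$ with $\sum_jf_j=\varphi$. It gives

$$I(X;Y)=\sum_jV_{f_j}(X)\qquad\text{for every possible source }X.$$

Optimizing over splittings, we define

$$I_\cap^{\mathrm{sp}}:=\inf\ \sum_j\min_iV_{f_j}(X_i),\qquad I_\cup^{\mathrm{sp}}:=\sup\ \sum_j\max_iV_{f_j}(X_i).\tag{2}$$

Two familiar measures come from particular splittings. The trivial splitting gives $I_\cap^{\mathrm{MMI}}=\min_iI(X_i;Y)$ [12]. The splitting $f_y(\pi)=\pi(y)\log[\pi(y)/P_Y(y)]$, indexed by $y\in\mathcal Y$, gives the measure $I_\cap^{\mathrm{WB}}$ of Williams and Beer.

Each splitting also defines an actual Venn diagram. Represent $X$ by the set $\{(j,t):0\le t<V_{f_j}(X)\}$, whose total length is $I(X;Y)$. The sums in Eq. (2) are the lengths of the intersection and the union of these sets. Thus $I_\cap^{\mathrm{sp}}$ is the smallest overlap among all such diagrams.

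If $Q\prec_YX_i$ for all $i$, then $V_{f_j}(Q)\le\min_iV_{f_j}(X_i)$ for each $j$. Summing over $j$, and arguing dually for the union, gives

$$I_\cap^\prec\le I_\cap^{\mathrm{sp}},\qquad I_\cup^{\mathrm{sp}}\le I_\cup^\prec.\tag{3}$$

The first gap can be large. For two sources, the minimum and maximum of two numbers add up to their sum, so

$$I_\cap^{\mathrm{sp}}=I(X_1;Y)+I(X_2;Y)-I_\cup^{\mathrm{sp}}\ \ge\ I_\cap^{\mathrm{BROJA}}.\tag{4}$$

On a COPY gate with full support, $I_\cap^{\mathrm{sp}}\ge I(X_1;X_2)$ while $I_\cap^\prec=0$.

### 4.2. Mixed Sources

Take $N$ independent copies $(X_1^{(k)},\dots,X_n^{(k)},Y^{(k)})$ of a system, and let $\mathbf Y=(Y^{(1)},\dots,Y^{(N)})$. Each *pattern* $s\in[n]^N$ defines a *mixed source*

$$\mathbf X_s:=\big(X_{s_1}^{(1)},\dots,X_{s_N}^{(N)}\big).$$

Information that is present in every source of every copy should be present in each of the $n^N$ mixed sources. Our main result shows that splittings of the combined target detect exactly the Blackwell quantities.

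**Theorem 1.** *For every finite system,*

$$\lim_{N\to\infty}\frac1N\,I_\cap^{\mathrm{sp}}\big((\mathbf X_s)_{s\in[n]^N}\to\mathbf Y\big)=I_\cap^\prec(X_1;\dots;X_n\to Y),\tag{5}$$

$$\lim_{N\to\infty}\frac1N\,I_\cup^{\mathrm{sp}}\big((\mathbf X_s)_{s\in[n]^N}\to\mathbf Y\big)=I_\cup^\prec(X_1;\dots;X_n\to Y).\tag{6}$$

The proof occupies Appendices B–D. For Eq. (5), we build one task for each pattern $s$. An agent forecasts $Y^{(1)},Y^{(2)},\dots$ in turn and receives the logarithmic score. At the end, the agent pays a large fine if the sequence of forecasts and outcomes is visibly correlated with $s$.

An agent who observes $\mathbf X_s$ can avoid the fine only by processing the different sources into forecasts with nearly the same statistics. This limits the agent to about $I_\cap^\prec$ per round. On the other hand, for any fixed belief about $\mathbf Y$, honest forecasts are fined for only an exponentially small fraction of patterns. The average of the tasks is therefore close to the logarithmic task.

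Closeness in value is not enough, because a splitting must add up to the logarithmic task exactly and all of its pieces must be convex. The main step is to bound the effect of the fine on the *curvature* of the average task, uniformly over all beliefs and all directions in a simplex of exponentially large dimension. The sequential form of the task makes this possible.

### 4.3. Relation to Prior Work

Decomposing mutual information first and comparing the sources afterwards is the method of Williams and Beer [2]. Mages and Rohner [14] refined it by applying the Blackwell order separately to each target outcome. Eq. (2) optimizes over all decompositions into tasks.

The fine is inspired by the "redundancy bottleneck" [9], which expresses $I_\cap^\prec$ as the best prediction that conceals the identity of the source. Eq. (10) below is a version of that observation. The bottleneck remains an optimization over a variable $Q$, whereas the left side of Eq. (5) contains no such variable.

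Three further ideas come from other fields. Constraining behavior through empirical frequencies across many independent decisions is the method of Jackson and Sonnenschein [16]. We smooth the agent's choices as in entropy-regularized control [17]. The use of mixed sources parallels the theorem of Pusey, Barrett and Rudolph [15], where an overlap that seems possible for two quantum states is excluded by considering all their $N$-fold products.

## 5. Part II: Axiomatic Derivation of the Blackwell PID

### 5.1. The Axioms

We supplement the axioms of Section 3 with three others. Each is imposed for every number of sources.

- *Pairwise marginals* [3]: the measure depends only on $P_{X_1Y},\dots,P_{X_nY}$.
- *Additivity* [5]: for two independent systems with $n$ sources each, the value for the sources $(X_i,X_i')$ and the target $(Y,Y')$ is the sum of the two separate values.
- *Splitting bound*: $I_\cap\le I_\cap^{\mathrm{sp}}$ for a redundancy measure, and $I_\cup\ge I_\cup^{\mathrm{sp}}$ for a union measure.

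The last axiom is new. It expresses the principle that information found in every source cannot be worth more, in any task, than the source that is worth least. Applied to the whole logarithmic task, this principle gives $I_\cap\le I_\cap^{\mathrm{MMI}}$, which already follows from the Williams–Beer axioms. The Splitting bound applies it to the parts of that task as well. One instance is $I_\cap\le I_\cap^{\mathrm{WB}}$, in line with the usual objection that $I_\cap^{\mathrm{WB}}$ overestimates redundancy [11].

By Eq. (3), the Existence axiom for the Blackwell order implies the Splitting bound. The converse fails. The measure $I_\cap^{\mathrm{sp}}$ obeys the bound, and it is positive on COPY gates where every $Q$ below both sources is independent of $Y$.

### 5.2. Blackwell Redundancy

**Theorem 2.** *Let $I_\cap$ be a measure on finite systems with any number of sources. Suppose that it satisfies the Williams–Beer axioms, Additivity, and the Splitting bound. Then*

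$$I_\cap\le I_\cap^\prec .$$

*If it also satisfies Pairwise marginals, then $I_\cap=I_\cap^\prec$. Conversely, $I_\cap^\prec$ satisfies all of these axioms.*

The supremum that defines $I_\cap^\prec$ is attained, so the Existence axiom for the Blackwell order follows from the full list. For a reader who rejects Pairwise marginals, the theorem still identifies $I_\cap^\prec$ as the largest measure that obeys the other axioms. The upper bound uses only the superadditive half of Additivity.

### 5.3. Blackwell Union Information

**Theorem 3.** *Let $I_\cup$ be a measure on finite systems with any number of sources. Suppose that it satisfies the Griffith–Koch axioms, Additivity, and the Splitting bound. Then $I_\cup\ge I_\cup^\prec$. If it also satisfies Pairwise marginals, then $I_\cup=I_\cup^\prec$. Conversely, $I_\cup^\prec$ satisfies all of these axioms.*

Theorems 2 and 3 also determine the other terms of the decomposition in [1]: unique information $I(X_i;Y)-I_\cap$, excluded information $I_\cup-I(X_i;Y)$, and synergy $I(X_1,\dots,X_n;Y)-I_\cup$.

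### 5.4. Continuity and the Inclusion-Exclusion Principle

Blackwell redundancy is discontinuous. It also violates the *Identity property* [11], which asks that redundancy equal $I(X_1;X_2)$ on the COPY gate. Both features are forced even without Pairwise marginals.

**Corollary 4.** *Suppose that $I_\cap$ satisfies the Williams–Beer axioms, Additivity, and the Splitting bound for any number of sources. Then*

$$I_\cap\big(X_1;X_2\to(X_1,X_2)\big)=C(X_1\wedge X_2).$$

*Hence $I_\cap$ is discontinuous and violates the Identity property, and it does not extend $I_\cap^{\mathrm{BROJA}}$.*

On a COPY gate with full support and correlated sources, inclusion-exclusion would then give a union information of $H(X_1)+H(X_2)$, which exceeds $H(Y)$. Under these axioms, inclusion-exclusion must therefore be abandoned already for two sources.

Theorem 1 explains how this fits with the analogy to sets. Up to normalization and a vanishing error, $I_\cap^\prec(X_1;X_2\to Y)$ is the size of an actual intersection of sets. However, it is an intersection of $2^N$ sets, to which the two-set formula does not apply.

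### 5.5. Relation to Prior Work

The closest results are Theorems 1 and 2 of [1], which assume an order together with Existence. Gomes and Figueiredo [8] applied that framework to other orders. Rauh et al. [5] studied additivity for two sources, and proved it for $I_\cap^\prec$ in that case. The recent case for Blackwell redundancy in [10] compares it with a list of existing measures. The known implications and incompatibilities between PID axioms are collected in [6]. We know of no published characterization of $I_\cap^\prec$ on all finite systems that avoids postulating the variable $Q$.

## 6. Examples and Comparisons to Previous Measures

### 6.1. Qualitative Comparison

Besides the measures introduced above, we consider two that are obtained by changing the order in the definition of $I_\cap^\prec$.

- $I_\cap^{\vartriangleleft}$ requires $Q$ to be a function of each source [13].
- $I_\cap^{\mathrm{ln}}$ requires each source to be *less noisy* than $Q$ [8]. This means that $I(U;Q)\le I(U;X_i)$ for every joint distribution of an auxiliary variable $U$ and the input of the two channels.

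| | $I_\cap^\prec$ | $I_\cap^{\mathrm{sp}}$ | $I_\cap^{\vartriangleleft}$ | $I_\cap^{\mathrm{ln}}$ | $I_\cap^{\mathrm{WB}},\ I_\cap^{\mathrm{MMI}}$ |
|---|:-:|:-:|:-:|:-:|:-:|
| Williams–Beer axioms | ✓ | ✓ | ✓ | ✓ | ✓ |
| Pairwise marginals | ✓ | ✓ | no | ✓ | ✓ |
| Additivity | ✓ | no | ✓ | ✓ | no |
| Splitting bound | ✓ | ✓ | ✓ | no | no |

**Table 1.** Comparison of redundancy measures. The entries are verified in Appendix E.

Each of the three middle measures fails exactly one axiom. Uniqueness in Theorem 2 is therefore lost if any of the three axioms of Section 5.1 is removed.

### 6.2. Quantitative Comparison

*Two independent bits.* Let $Y=(Y_1,Y_2)$ be uniform and let $X_i=Y_i$. Both $I_\cap^{\mathrm{MMI}}$ and $I_\cap^{\mathrm{WB}}$ equal 1 bit. The chain rule $I(X;Y)=I(X;Y_1)+I(X;Y_2|Y_1)$ comes from a splitting into two tasks. The first is worth nothing to $X_2$ and the second is worth nothing to $X_1$. Thus $I_\cap^{\mathrm{sp}}=0$, and one copy suffices.

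*Two strongly correlated bits.* Let $X_1$ and $X_2$ be uniform bits that differ with probability $0.01$, and let $Y=(X_1,X_2)$. By Eq. (4), every splitting assigns at least $I(X_1;X_2)\approx0.919$ bits of redundancy. The same bound holds per copy for $N$ copies if only the two constant patterns are used. With all mixed sources included, Theorem 1 shows that the infimum per copy tends to 0.

## 7. Discussion and Future Work

We have compared two ways of transferring intersections and unions from sets to information. One optimizes over variables below or above the sources. The other divides information into parts and compares the sources within each part. They differ on a single copy of a finite system, but they agree asymptotically on mixed sources. Additivity transfers this agreement back to a single copy.

The Splitting bound is a substantive assumption, as the example of $I_\cap^{\mathrm{ln}}$ shows. It is appropriate when information is valued through its use in decisions. One may instead decide to keep continuity, and Corollary 4 says that one of its hypotheses must then be given up.

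Several questions remain. Our proof applies the axioms to systems with $n^N$ sources, and we do not know the best bound that follows from systems with a limited number of sources. We have not determined the rate of convergence in Theorem 1. Finally, the proof uses finite alphabets, and it would be useful to extend it to the Gaussian systems studied in [10].

## Appendix A. Uniqueness Proofs

Here we deduce the results of part II from Theorem 1.

**The Blackwell measures satisfy the axioms.** The axioms of Section 3 and Pairwise marginals follow from the definitions, using data processing and the transitivity of $\prec_Y$. The Splitting bound is Eq. (3).

For Additivity, we use the chain-rule argument of [5]. Products of feasible variables are feasible, so $I_\cap^\prec$ is superadditive and $I_\cup^\prec$ is subadditive.

Suppose that $Q\prec_{(Y,Y')}(X_i,X_i')$ for all $i$. An observer of $X_i$ can simulate the independent variable $X_i'$, so $Q\prec_YX_i$. An observer of $X_i'$ can simulate $(X_i,Y)$, so $(Q,Y)\prec_{Y'}X_i'$. Since

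$$I(Q;Y,Y')=I(Q;Y)+I(Q,Y;Y'),$$

$I_\cap^\prec$ is subadditive.

Suppose instead that $(X_i,X_i')\prec_{(Y,Y')}Q$ for all $i$. Then $X_i\prec_YQ$ and $X_i'\prec_{Y'}Q$. Independence of the targets gives $I(Q;Y,Y')\ge I(Q;Y)+I(Q;Y')$, so $I_\cup^\prec$ is superadditive.

**Proof of Theorem 2.** The system of mixed sources is the product of $N$ independent systems, each with $n^N$ sources. The $k$-th has target $Y^{(k)}$ and sources $(X^{(k)}_{s_k})_{s\in[n]^N}$, so it is the original system with repeated sources. By Symmetry and Deterministic equality, the repetitions have no effect. Additivity and the Splitting bound give

$$N\,I_\cap(X_1;\dots;X_n\to Y)=I_\cap\big((\mathbf X_s)_s\to\mathbf Y\big)\le I_\cap^{\mathrm{sp}}\big((\mathbf X_s)_s\to\mathbf Y\big).$$

Eq. (5) now gives $I_\cap\le I_\cap^\prec$.

Assume Pairwise marginals, and let $Q\prec_YX_i$ through channels $\kappa_i$. Let $W_i:\mathcal X_i\to\mathcal Q$ be random functions, independent of the system, with $W_i(x)\sim\kappa_i(\cdot|x)$. Put $Z_i=(X_i,W_i)$. The sources $W_i$ with a constant target have redundancy at most 0, by Monotonicity and Self-redundancy. Additivity then gives

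$$I_\cap(X_1;\dots;X_n\to Y)\ge I_\cap(Z_1;\dots;Z_n\to Y).$$

The variable $Q_i=W_i(X_i)$ is a function of $Z_i$ and obeys $P_{Q_iY}=P_{QY}$. Draw $(Q,Y)$ from $P_{QY}$, and then draw each $\tilde Z_i$ independently from $P_{Z_i|Q_i,Y}(\cdot|Q,Y)$. Then $P_{\tilde Z_iY}=P_{Z_iY}$, and $Q$ is a function of every $\tilde Z_i$. By Pairwise marginals and the Williams–Beer axioms,

$$I_\cap(Z_1;\dots;Z_n\to Y)\ge I_\cap(Q;\tilde Z_1;\dots;\tilde Z_n\to Y)=I(Q;Y).$$

Taking the supremum over $Q$ gives $I_\cap\ge I_\cap^\prec$. ∎

**Proof of Theorem 3.** The first step of the previous proof, with Eq. (6) in place of Eq. (5), gives $I_\cup\ge I_\cup^\prec$.

Assume Pairwise marginals, and let $\tilde X=(\tilde X_1,\dots,\tilde X_n)$ attain the minimum in Eq. (1). The Griffith–Koch axioms give

$$I_\cup(X_1;\dots;X_n\to Y)\le I_\cup(\tilde X;\tilde X_1;\dots;\tilde X_n\to Y)=I(\tilde X;Y)=I_\cup^\prec.\qquad∎$$

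**Proof of Corollary 4.** Theorem 2 gives $I_\cap\le C(X_1\wedge X_2)$. If $Q$ is a function of each source, the Williams–Beer axioms give $I_\cap\ge I(Q;Y)=H(Q)$, so equality holds.

For two uniform bits that differ with probability $\epsilon\in(0,1/2)$, this value is 0, whereas $I_\cap^{\mathrm{BROJA}}\ge I(X_1;X_2)>0$. At $\epsilon=0$ the value is 1 bit. ∎

## Appendix B. Constructing Splittings

If $Q\prec_YX_i$ for all $i$, then $N$ independent copies of $Q$ lie below every $\mathbf X_s$. By Eq. (3), each term of the sequence in Eq. (5) is at least $I_\cap^\prec$. In the same way, each term in Eq. (6) is at most $I_\cup^\prec$. It remains to construct splittings that approach these bounds.

**Conventions.** Fix a system and $\delta\in(0,1)$. Let $d=|\mathcal Y|$, and assume $d\ge2$, since otherwise there is nothing to prove. The notation $A\lesssim B$ means $A\le cN^cB$, where $c$ depends only on the system and $\delta$. We write $\mathsf E_s$ for the uniform average over $s\in[n]^N$. For a task $F$ on $\Delta(\mathcal Y^N)$, put

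$$\langle F\rangle_s:=\sum_xP_{\mathbf X_s}(x)\,F(P_{\mathbf Y|\mathbf X_s=x}).$$

For $p\in\Delta(\mathcal Y^N)$, let $\pi_k=p(\cdot\,|\,y^{k-1})\in\Delta(\mathcal Y)$ be the conditional distribution of $y_k$ given $y^{k-1}=(y_1,\dots,y_{k-1})$. If $g$ is a task on $\Delta(\mathcal Y)$, then

$$p\mapsto E_p\,g(\pi_k)=\sum_{y^{k-1}}p(y^{k-1})\,g(\pi_k)$$

is a task on $\Delta(\mathcal Y^N)$, because it is a sum of perspectives of $g$. The logarithmic task for $\mathbf Y$ is

$$\Phi(p):=D_{\mathrm{KL}}(p\Vert P_Y^N)=\sum_kE_p\,\varphi(\pi_k).$$

It obeys $0\le\Phi\le\ell N$, where $\ell=\log(1/\min_yP_Y(y))$.

**Derivatives.** Derivatives are taken at a point $p$ of full support, along a line $p_t=(1+th)p$ with $E_ph=0$. A prime denotes $d/dt$ at $t=0$, and $\Vert h\Vert^2:=E_ph^2$. Thus $\Phi''=\Vert h\Vert^2$.

Let $h_k=E_p[h\,|\,y^k]$. Then $\pi_k'(y_k)=\pi_k(y_k)(h_k-h_{k-1})$. The quantity $a_k:=\Vert\pi_k'\Vert_1$ is a function of $y^{k-1}$, and

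$$E_p\,a_k^2\le E_p(h_k-h_{k-1})^2\le\Vert h\Vert^2.\tag{7}$$

If $m$ is affine in $t$, $v$ is a smooth curve and $M$ is a smooth function, the product rule gives

$$\big(m\,M(v)\big)''=\nabla M\cdot(mv)''+m\,\nabla^2M[v'].\tag{8}$$

Here $\nabla^2M[\cdot]$ is the Hessian quadratic form.

**Lemma 5.** *Let $(F_s)_{s\in[n]^N}$ be tasks on $\Delta(\mathcal Y^N)$ that are smooth in its interior, and put $\bar F=\mathsf E_sF_s$. Suppose that $\bar F''\le(1+\delta)\Vert h\Vert^2$ for all $p$ and $h$. Put $G=(1+\delta)\Phi-\bar F$. Then*

$$I_\cap^{\mathrm{sp}}\big((\mathbf X_s)_s\to\mathbf Y\big)\ \le\ \frac{\mathsf E_s\langle F_s+G\rangle_s}{1+\delta}\ \le\ I_\cup^{\mathrm{sp}}\big((\mathbf X_s)_s\to\mathbf Y\big).$$

*Proof.* $G$ is continuous and $G''\ge0$ in the interior, so $G$ is a task. The tasks $f_s=n^{-N}(F_s+G)/(1+\delta)$ sum to $\Phi$, so they form a splitting. Since $\Phi(P_Y^N)=0$, the middle expression equals $\sum_sV_{f_s}(\mathbf X_s)$. This lies between the sum of minima and the sum of maxima in Eq. (2). ∎

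## Appendix C. Proof of the Redundancy Limit

### C.1. Ingredients

The following three objects depend on the system and on $\delta$, but not on $N$.

**Labels.** Let $\nu$ be the uniform probability measure on $\Delta(\mathcal Y)$. Up to a null set, partition the simplex into finitely many cells of positive measure and sup-norm diameter at most $\delta/d$. Let $\mathcal Q$ be the set of cells. The *label* of a forecast $r\in\Delta(\mathcal Y)$ is the cell that contains it.

Put $\bar r_q(y)=\sup_{r\in q}r(y)$, so that $\sum_y\bar r_q(y)\le1+\delta$. By Gibbs' inequality, any $\mathcal Q$-valued variable $Q$ obeys

$$E\log\frac{\bar r_Q(Y)}{P_Y(Y)}\le I(Q;Y)+\delta.\tag{9}$$

**The rate of the fine.** Given channels $\kappa_i$ from $\mathcal X_i$ to $\mathcal Q$, put

$$P_i(q,y)=\sum_x\kappa_i(q|x)P_{X_iY}(x,y),\qquad \bar P=\frac1n\sum_iP_i,\qquad \rho=\frac1n\sum_i\Vert P_i-\bar P\Vert_1.$$

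There is $\Lambda\ge1$ such that, for all such channels,

$$I_{\bar P}(Q;Y)\le I_\cap^\prec+\delta+\Lambda\rho.\tag{10}$$

To see this, note that $\rho=0$ implies $Q\prec_YX_i$ for all $i$, and hence $I_{\bar P}(Q;Y)\le I_\cap^\prec$. The continuous function $\rho$ is therefore bounded below by some $\rho_0>0$ on the compact set of channels where $I_{\bar P}(Q;Y)\ge I_\cap^\prec+\delta$. Any $\Lambda\ge\max(1,\log d/\rho_0)$ works.

**A smoothed logarithmic task.** For $\tau\in(0,1)$, define

$$\psi(\pi):=\tau\log\int\prod_y\Big(\frac{r(y)}{P_Y(y)}\Big)^{\pi(y)/\tau}\nu(dr).$$

By the Dirichlet integral, $\psi(\pi)$ equals $\tau\sum_y\log\Gamma(\pi(y)/\tau+1)$ plus an affine function on the simplex. For $x>0$,

$$\frac{d^2}{dx^2}\log\Gamma(x+1)=\sum_{j\ge1}(x+j)^{-2}\le\frac1x.$$

The Hessian of $\varphi$ is $\mathrm{diag}(1/\pi(y))$, so $\varphi-\psi$ is convex.

Restricting the integral to the set $(1-\tau)\pi+\tau\Delta(\mathcal Y)$, which has measure $\tau^{d-1}$, gives

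$$\psi\ge\varphi+\log(1-\tau)+(d-1)\tau\log\tau.$$

Fix $\tau$ so small that $\psi\ge\varphi-\delta$. Then $\Psi(p):=\sum_kE_p\psi(\pi_k)$ obeys

$$\Psi\ge\Phi-\delta N,\qquad\Psi''\le\Vert h\Vert^2.\tag{11}$$

Let $\beta(q|\pi)$ be the probability of the cell $q$ under the Dirichlet distribution with parameters $\pi(y)/\tau+1$. It is positive and smooth on $\{\pi\in\mathbb R^d:\pi(y)>-\tau\ \forall y\}$. The first two derivatives of $\log\beta(q|\cdot)$ are therefore bounded on the closed simplex.

### C.2. The Tasks

For a pattern $s$, outcomes $y^N$ and labels $q^N$, define an array indexed by $[n]\times\mathcal Q\times\mathcal Y$:

$$Z_s(i,q,y):=\sum_{k=1}^N\Big(\mathbf 1[s_k=i]-\frac1n\Big)\mathbf 1[q_k=q,\ y_k=y].$$

The *fine* is

$$B_s(y^N,q^N):=\max\{0,\ \Lambda\Vert Z_s\Vert_1-\delta N\}.$$

Since $\Vert Z_s\Vert_1\le2N$, we have $0\le B_s\le2\Lambda N$.

Fix $(y^N,q^N)$ and let $s$ be uniform. Each of the $K=n|\mathcal Q|d$ entries of $Z_s$ is a sum of at most $N$ independent centered variables, each with a range of length at most 1. Hoeffding's inequality [19] and a union bound give

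$$\mathsf E_sB_s(y^N,q^N)\le\varepsilon_N:=4\Lambda KN\,e^{-2N(\delta/\Lambda K)^2}\qquad\text{for every }(y^N,q^N).\tag{12}$$

Now consider the following game, in which the pattern $s$ is known to the agent. In round $k$, the agent sees the history $(y^{k-1},q^{k-1})$ and chooses a bounded probability density $\sigma_k$ with respect to $\nu$. A forecast $r_k$ is drawn from $\sigma_k$, and $q_k$ is its label. The total payoff is

$$\sum_{k=1}^N\Big(\log\frac{r_k(y_k)}{P_Y(y_k)}-\tau\log\sigma_k(r_k)\Big)-B_s(y^N,q^N).$$

The expectation of $\log\sigma_k(r_k)$ is a KL divergence, so it is nonnegative.

A strategy $\sigma$ specifies a density for every history. It has a finite expected payoff $u_\sigma(y^N)\le\ell N$ for each outcome sequence. Define

$$F_s(p):=\sup_\sigma\sum_{y^N}p(y^N)\,u_\sigma(y^N).$$

This function is finite, convex and lower semicontinuous. A finite convex function on a simplex is also upper semicontinuous [20, Theorem 10.2], so $F_s$ is a task.

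### C.3. The Value of a Mixed Source in Its Own Task

**Lemma 6.** $\ \mathsf E_s\langle F_s\rangle_s\le N(I_\cap^\prec+3\delta)$.

*Proof.* Choose any strategy for each pattern $s$ and each outcome of $\mathbf X_s$. Draw $s$ uniformly, independently of the $N$ copies, and play the chosen strategy against $\mathbf Y$. It suffices to bound the expected payoff.

Let $T$ be an independent uniform round, and put $Q=q_T$. Condition on $T=k$ and $s_k=i$. The label $q_k$ is then a function of $X_i^{(k)}$, the other copies, the other entries of $s$, and the agent's private randomness. All but the first of these are jointly independent of $(X_i^{(k)},Y^{(k)})$.

Averaging over $k$, the law of $(Q,Y^{(T)})$ given $s_T=i$ therefore has the form $P_i$ in Section C.1. Its unconditional law is $\bar P$.

By Eq. (9), the expected payoff before the fine is at most $N(I_{\bar P}(Q;Y)+\delta)$. Moreover,

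$$E\,Z_s(i,\cdot,\cdot)=\frac Nn(P_i-\bar P).$$

By Jensen's inequality, the expected fine is at least $\Lambda\Vert EZ_s\Vert_1-\delta N=N(\Lambda\rho-\delta)$. Subtracting and applying Eq. (10) proves the lemma. ∎

### C.4. The Curvature of the Average Task

**Lemma 7.** *Each $F_s$ is smooth in the interior of the simplex. For all sufficiently large $N$, the average $\bar F=\mathsf E_sF_s$ obeys*

$$\bar F\ge\Phi-2\delta N,\qquad\bar F''\le(1+\delta)\Vert h\Vert^2\qquad\text{for all }p,h.$$

*Proof.* By continuity, it suffices to consider $p$ of full support.

*Step 1: solving the game.* For $D\in\mathbb R^{\mathcal Q}$, define

$$M(\pi,D):=-\tau\log\sum_q\beta(q|\pi)e^{-D(q)/\tau},\qquad \gamma(q):=\frac{\partial M}{\partial D(q)}=\frac{\beta(q|\pi)e^{-D(q)/\tau}}{\sum_{\tilde q}\beta(\tilde q|\pi)e^{-D(\tilde q)/\tau}}.$$

Starting from $C_N=B_s$, define at each history $(y^{k-1},q^{k-1})$

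$$D_k(q):=\sum_y\pi_k(y)\,C_k(y^{k-1}y,\ q^{k-1}q),\qquad C_{k-1}:=M(\pi_k,D_k).\tag{13}$$

We claim that the optimal expected payoff from the rounds after $k$, including the fine, is

$$E_p\Big[\sum_{j>k}\psi(\pi_j)\,\Big|\,y^k\Big]-C_k.$$

This follows by backward induction from the Gibbs variational formula

$$\sup_\sigma\int\sigma\,(w-\tau\log\sigma)\,d\nu=\tau\log\int e^{w/\tau}d\nu.$$

Indeed, apply the formula to $w(r)=\sum_y\pi_k(y)\log[r(y)/P_Y(y)]-D_k(q)$, where $q$ is the label of $r$. The right side is then $\psi(\pi_k)-M(\pi_k,D_k)$. The maximizing density is proportional to $e^{w/\tau}$, so it is bounded. Its label has the distribution $\gamma_k$, defined as $\gamma$ evaluated at $(\pi_k,D_k)$.

Taking $k=0$ gives

$$F_s=\Psi-C_0,\tag{14}$$

which is smooth in $p$. The quantities $C_k$, $D_k$ and $\gamma_k$ depend on $s$. The quantities $\pi_k$, $a_k$ and $\beta(\cdot|\pi_k)$ do not.

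*Step 2: the fine is small at every history.* For $D\ge0$, Jensen's inequality gives

$$0\le M(\pi,D)\le\sum_q\beta(q|\pi)D(q).$$

Backward induction from Eq. (12) then shows that $0\le C_k\le2\Lambda N$, and that $\mathsf E_sC_k\le\varepsilon_N$ at every fixed history. With Eqs. (11) and (14), this proves the first inequality of the lemma.

Define the following function of $(y^{k-1},q^{k-1})$:

$$c_k:=\max_{y,q}C_k(y^{k-1}y,\ q^{k-1}q).$$

It obeys $\Vert D_k\Vert_\infty\le c_k\le2\Lambda N$, and $\mathsf E_sc_k\le d|\mathcal Q|\varepsilon_N$ at every fixed history.

Let $\mathbb E^s$ denote expectation under optimal play, in which $(y^N,q^N)$ has the law $\prod_k\gamma_k(q_k)\pi_k(y_k)$. The marginal of $y^N$ is $p$. Let $\mathbb E^\circ$ denote the same expectation with $\beta(\cdot|\pi_k)$ in place of $\gamma_k$. This second law does not depend on $s$.

For $D\ge0$ we have $\gamma(q)\ge\beta(q|\pi)e^{-\Vert D\Vert_\infty/\tau}$, so the total variation distance obeys

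$$\mathrm{TV}\big(\gamma,\beta(\cdot|\pi)\big)\le\Vert D\Vert_\infty/\tau.\tag{15}$$

Fix $y^N$, and couple the two label sequences maximally in each round until they first differ. By Eq. (15), they differ with probability at most $\tau^{-1}\sum_j\mathbb E^\circ[c_j\,|\,y^N]$. Hence

$$\mathbb E^s[c_k\,|\,y^N]\le\mathbb E^\circ[c_k\,|\,y^N]+\frac{2\Lambda N}{\tau}\sum_j\mathbb E^\circ[c_j\,|\,y^N].$$

Averaging over $s$ gives $\mathsf E_s\mathbb E^s[c_k\,|\,y^N]\lesssim\varepsilon_N$ for every $y^N$. Multiply by $a_k^2$, average over $y^N\sim p$, and use Eq. (7) and $c_k\le2\Lambda N$. The result is

$$\mathsf E_s\mathbb E^s\big[(c_k+c_k^2)\,a_k^2\big]\lesssim\varepsilon_N\Vert h\Vert^2.\tag{16}$$

*Step 3: derivatives of $M$.* Let $z$ and $v$ be directions for $\pi$ and $D$, and put $\Vert v\Vert_\gamma^2=\sum_q\gamma(q)v(q)^2$. There is a constant $L$, independent of $N$, such that for all $\pi\in\Delta(\mathcal Y)$ and $D\ge0$,

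$$|\partial_\pi M[z]|\le L\Vert D\Vert_\infty\Vert z\Vert_1,\tag{17}$$

$$\big|\nabla^2M[(z,v)]\big|\le L\big(\Vert D\Vert_\infty\Vert z\Vert_1^2+\Vert z\Vert_1\Vert v\Vert_\gamma+\Vert v\Vert_\gamma^2\big).\tag{18}$$

To prove this, let $\dot\theta(q)$ and $\ddot\theta(q)$ be the first two derivatives of $\log\beta(q|\pi)$ in the direction $z$. They are bounded by constant multiples of $\Vert z\Vert_1$ and $\Vert z\Vert_1^2$. Direct differentiation gives

$$\partial_\pi M[z]=-\tau E_\gamma\dot\theta,$$

$$\nabla^2M[(z,v)]=-\tau\big(E_\gamma\ddot\theta+\mathrm{Var}_\gamma\dot\theta\big)+2\,\mathrm{Cov}_\gamma(\dot\theta,v)-\tau^{-1}\mathrm{Var}_\gamma v.$$

Differentiating $\sum_q\beta(q|\pi)=1$ shows that $E_\gamma\dot\theta$ and $E_\gamma\ddot\theta+\mathrm{Var}_\gamma\dot\theta$ both vanish when $\gamma$ is replaced by $\beta(\cdot|\pi)$. By Eq. (15), they are therefore bounded by constant multiples of $\Vert D\Vert_\infty\Vert z\Vert_1$ and $\Vert D\Vert_\infty\Vert z\Vert_1^2$. The remaining two terms are bounded by the Cauchy–Schwarz inequality.

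*Step 4: first derivatives along the line.* Differentiating Eq. (13) and using Eq. (17) gives

$$|D_k'(q)|\le c_ka_k+\sum_y\pi_k(y)\,\big|C_k'(y^{k-1}y,q^{k-1}q)\big|,$$

$$|C_{k-1}'|\le Lc_ka_k+\sum_q\gamma_k(q)\,|D_k'(q)|.$$

The fine does not depend on $p$, so $C_N'=0$. Iterating the two inequalities gives

$$|D_k'(q_k)|\le(1+L)\ \mathbb E^s\Big[\sum_{j\ge k}c_ja_j\ \Big|\ y^{k-1},q^k\Big].$$

Square this bound, and apply Jensen's inequality and Eq. (16):

$$\mathsf E_s\mathbb E^s\Vert D_k'\Vert_{\gamma_k}^2\le(1+L)^2N\sum_j\mathsf E_s\mathbb E^s[c_j^2a_j^2]\lesssim\varepsilon_N\Vert h\Vert^2.\tag{19}$$

*Step 5: the second derivative.* Let $m_k=p_t(y^k)$, which is affine in $t$. The vector $m_{k-1}\pi_k$ is also affine in $t$, and $m_{k-1}D_k(q_k)=\sum_{y_k}m_kC_k$. Applying Eq. (8) to Eq. (13) gives

$$(m_{k-1}C_{k-1})''=\sum_{q_k}\gamma_k(q_k)\sum_{y_k}(m_kC_k)''+m_{k-1}\nabla^2M[(\pi_k',D_k')].$$

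Since $m_0=1$ and $(m_NC_N)''=0$, iteration yields

$$C_0''=\sum_{k=1}^N\mathbb E^s\,\nabla^2M[(\pi_k',D_k')].$$

By Eq. (18),

$$\mathsf E_s|C_0''|\le L\sum_k\mathsf E_s\mathbb E^s\Big[c_ka_k^2+a_k\Vert D_k'\Vert_{\gamma_k}+\Vert D_k'\Vert_{\gamma_k}^2\Big].$$

The first term is bounded by Eq. (16) and the third by Eq. (19). The middle term is bounded by the Cauchy–Schwarz inequality with Eqs. (7) and (19). Therefore

$$\mathsf E_s|C_0''|\lesssim\big(\varepsilon_N+\sqrt{\varepsilon_N}\big)\Vert h\Vert^2.$$

The implicit factor is polynomial in $N$ and independent of $p$ and $h$, while $\varepsilon_N$ decays exponentially. For large $N$, we thus have $\mathsf E_s|C_0''|\le\delta\Vert h\Vert^2$. Eqs. (11) and (14) finish the proof. ∎

### C.5. Conclusion

For large $N$, Lemma 7 allows us to apply Lemma 5. It also gives $G\le\delta\Phi+2\delta N\le(\ell+2)\delta N$. Together with Lemma 6, this yields

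$$\frac1N\,I_\cap^{\mathrm{sp}}\big((\mathbf X_s)_s\to\mathbf Y\big)\le I_\cap^\prec+(\ell+5)\delta.$$

Since $\delta$ was arbitrary, Eq. (5) follows. ∎

## Appendix D. Proof of the Union Limit

We begin with the convex dual of Eq. (1). For two sources, a dual program appears in [18].

**Lemma 8.** *There are convex functions $g_1,\dots,g_n$, smooth on $\mathbb R^d$, such that*

$$\frac1n\sum_ig_i\le\varphi\ \text{ on }\Delta(\mathcal Y),\qquad\frac1n\sum_iE\,g_i(P_{Y|X_i})\ge I_\cup^\prec-2\delta.$$

*Proof.* Given arrays $m_i$ on $\mathcal X_i\times\mathcal Y$, put

$$J(m_1,\dots,m_n):=\min_w\sum_xw(x)\,\varphi\big(w(\cdot|x)\big).$$

Here $x=(x_1,\dots,x_n)$, and $w(x,y)$ ranges over nonnegative measures whose $(x_i,y)$ marginals are the $m_i$. Set $J=+\infty$ if there is no such $w$.

The function $J$ is nonnegative, convex and positively homogeneous. It is lower semicontinuous, because the objective is continuous and bounded marginals confine $w$ to a compact set. Hence $J$ is the supremum of the linear functions below it [20, Section 13].

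By Eq. (1), $J(P_{X_1Y},\dots,P_{X_nY})=I_\cup^\prec$. There are therefore functions $\lambda_i(x_i,y)$ with

$$\sum_i\langle\lambda_i,m_i\rangle\le J(m_1,\dots,m_n)\ \text{ for all }m,\qquad\sum_iE\,\lambda_i(X_i,Y)\ge I_\cup^\prec-\delta.$$

Take $w$ to be the product of a point mass at $x$ with $\pi\in\Delta(\mathcal Y)$. This gives $\sum_i\sum_y\pi(y)\lambda_i(x_i,y)\le\varphi(\pi)$ for all $x$ and $\pi$. The functions

$$\pi\mapsto\max_{x_i}\ n\sum_y\pi(y)\lambda_i(x_i,y)$$

thus satisfy both inequalities of the lemma, with $\delta$ in place of $2\delta$.

Finally, replace each maximum $\max_xb_x$ by $\alpha\log\big(|\mathcal X_i|^{-1}\sum_xe^{b_x/\alpha}\big)$. This is smooth and convex, and it lies below the maximum. For small $\alpha>0$, it is within $\delta$ of the maximum. ∎

Define the tasks

$$H_s(p):=\sum_kE_p\,g_{s_k}(\pi_k)-\delta N,\qquad F_s:=\log\big(e^{\Phi}+e^{H_s}\big).$$

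The posterior of $\mathbf Y$ given $\mathbf X_s$ is the product of the single-copy posteriors. Since $F_s\ge H_s$, Lemma 8 gives

$$\mathsf E_s\langle F_s\rangle_s\ge N(I_\cup^\prec-3\delta).\tag{20}$$

Fix $p$ and let $s$ be uniform. Then $H_s(p)$ is a sum of $N$ independent, uniformly bounded terms, and its mean is at most $\Phi(p)-\delta N$. By Hoeffding's inequality, $H_s\le\Phi-\delta N/2$ except with probability $e^{-c_0N}$, where $c_0>0$ does not depend on $p$. In all cases, $H_s-\Phi$ is at most a constant times $N$.

It follows that $\bar F\le\Phi+1$ for large $N$. It also follows that the weight $\omega_s:=e^{H_s}/(e^\Phi+e^{H_s})$ obeys

$$\mathsf E_s\,\omega_s\le e^{-\delta N/2}+e^{-c_0N}.$$

Differentiating $F_s$ twice gives

$$F_s''=(1-\omega_s)\Phi''+\omega_sH_s''+\omega_s(1-\omega_s)(H_s'-\Phi')^2.$$

The $g_i$ and their first two derivatives are bounded on the simplex. By Eqs. (7) and (8),

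$$H_s''=\sum_kE_p\nabla^2g_{s_k}[\pi_k']\lesssim\Vert h\Vert^2,$$

$$|H_s'|=\Big|\sum_kE_p\big[h_{k-1}\,g_{s_k}(\pi_k)+\nabla g_{s_k}\cdot\pi_k'\big]\Big|\lesssim\Vert h\Vert.$$

In addition,

$$\Phi'=\sum_kE_p\Big[h\log\frac{\pi_k(y_k)}{P_Y(y_k)}\Big].$$

Each logarithm has a bounded second moment, since $x\log^2x$ is bounded on $[0,1]$. Hence $|\Phi'|\lesssim\Vert h\Vert$.

Combining these estimates gives $F_s''-\Vert h\Vert^2\lesssim\omega_s\Vert h\Vert^2$. Since $\mathsf E_s\omega_s$ is exponentially small, $\bar F''\le(1+\delta)\Vert h\Vert^2$ for large $N$.

We may now apply Lemma 5, with $G\ge-1$. By Eq. (20),

$$\frac1N\,I_\cup^{\mathrm{sp}}\big((\mathbf X_s)_s\to\mathbf Y\big)\ge\frac{I_\cup^\prec-3\delta-1/N}{1+\delta}.$$

This proves Eq. (6), and completes the proof of Theorem 1. ∎

## Appendix E. Miscellaneous Derivations

Here we verify Table 1. The Williams–Beer axioms, and Pairwise marginals where it is marked, follow directly from the definitions (see also [2,8,13]).

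*The measure $I_\cap^{\mathrm{sp}}$.* It satisfies the Splitting bound by definition. It differs from $I_\cap^\prec$ by Eq. (4), so by Theorem 2 it is not additive.

*The measure $I_\cap^{\vartriangleleft}$.* It is at most $I_\cap^\prec$, so it obeys the Splitting bound. It equals $I(C;Y)$, where $C$ is the finest common function of the sources. Consider a common function of the sources in a product of two independent systems. With the outcome of either system fixed, it depends only on the finest common function of the other. It is therefore a function of $(C,C')$, which gives Additivity.

On the AND gate with independent uniform inputs, $I_\cap^{\vartriangleleft}=0$. The two sources have the same marginal with $Y$, and replacing them by two identical sources gives $I(X_1;Y)>0$. Pairwise marginals therefore fails, contrary to the corresponding entry in Table 1 of [1].

*The measure $I_\cap^{\mathrm{ln}}$.* The less noisy order is preserved under products of channels [22], which gives superadditivity. Suppose that $(X_i,X_i')$ is less noisy than $Q$ for the input $(Y,Y')$. Taking $Y'\sim P_{Y'}$ independent of $(U,Y)$ shows that $X_i$ is less noisy than $Q$ for the input $Y$. Fixing $Y=y$ and averaging over $y$ shows that $X_i'$ is less noisy than $(Q,Y)$ for the input $Y'$. The chain rule then gives subadditivity, as in Appendix A.

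There are pairs in which $X_2$ is less noisy than $X_1$ but $X_1\not\prec_YX_2$ [21]. For such a pair, $I_\cap^{\mathrm{ln}}=I(X_1;Y)>I_\cap^\prec$. By Theorem 2, the Splitting bound fails.

*The measures $I_\cap^{\mathrm{WB}}$ and $I_\cap^{\mathrm{MMI}}$.* Both equal 1 bit in the first example of Section 6.2, where $I_\cap^{\mathrm{sp}}=0$. That system is also a product of two systems that each contain a constant source, so Additivity would give 0 as well.
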